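\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{A short convergence proof for the multivariate spectral\\
HS--PRP method for nonlinear systems of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of Mohammad's global
convergence theorem for the multivariate spectral hybrid of the
Hestenes--Stiefel (HS) and Polak--Ribi\`ere--Polyak (PRP) methods. The proof
holds one rejected trial step fixed and passes to a cluster point, where the
conclusion follows from the definition of the derivative. It uses neither the
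mean value theorem nor a Lipschitz estimate. As a result, the Jacobian need
only be continuous, and the lower limits in the theorem can be replaced by
limits.
\end{abstract}

\noindent\textbf{Keywords}: Nonlinear equations, derivative-free line search,
multivariate spectral method, global convergence

\medskip
\noindent\textbf{Mathematics Subject Classification}: 65H10, 90C56.

\section{Introduction}

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ have a continuous Jacobian $J$, and suppose
that we seek a solution of
\begin{equation}\label{eq:system}
  F(x)=0 .
\end{equation}
When $n$ is large or $J$ is unavailable, it is natural to build the search
directions from values of $F$ alone, as in spectral residual methods
\cite{lmr,chengli,bm} and derivative-free conjugate gradient methods \cite{li}.
Progress is measured by the merit function
\[
  f(x)=\tfrac12\|F(x)\|^2,\qquad\text{with gradient}\quad \nabla f(x)=J(x)^TF(x).
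\]
Such a direction may point uphill, so the line search tries both signs.

Mohammad \cite{moh} introduced a method of this kind, called \texttt{hybrid+}.
It combines a diagonal spectral scaling $B_k$ in the spirit of Han et al.\
\cite{han}, a nonnegative hybrid of the HS and PRP parameters, and a line search
of the type studied by Cheng and Li \cite{chengli}, which in turn draws on
\cite{lf,zh}. The main result \cite[Theorem 3.5]{moh} is that
\begin{equation}\label{eq:old}
  \liminf_{k\to\infty}\|F(x_k)\|=0
  \qquad\text{or}\qquad
  \liminf_{k\to\infty}\,\langle J(x_k)^TF(x_k),\,B_kF(x_k)\rangle=0 .
\end{equation}
The standing assumptions there are that a level set of $f$ is bounded, that
\eqref{eq:system} has a solution, and that $J$ is Lipschitz continuous on a set
containing the level set.

The proof in \cite{moh} rests on three lemmas, two of which are referred to
\cite{chengli}. After bounding the directions, it examines the \emph{last}
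steplength rejected by the line search. This steplength varies with $k$, so the
base point and the increment of a difference quotient move at the same time. The
quotient is controlled by the mean value theorem and a Lipschitz estimate, once
for each sign. The analyses of the related residual methods are similar. Birgin
and Mart\'inez \cite[Lemma 3.2]{bm}, extending La Cruz et al.\ \cite{lmr}, need
only a continuous Jacobian, but they also apply the mean value theorem to two
vanishing sequences of rejected steps. Grapiglia and Chorobura \cite{gc} assume
a Lipschitz Jacobian and obtain complexity bounds. We know of no proof of
\eqref{eq:old} for \texttt{hybrid+} other than the original one.

Our purpose is to prove \eqref{eq:old} without these estimates. A backtracking
search that returns a small steplength has rejected \emph{all} the larger trial
steplengths. We may therefore fix one of them and let $k\to\infty$, using only
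the continuity of $f$. What remains is an ordinary difference quotient at a
single point. Fixing a trial step and appealing to continuity is a classical
device for Armijo's rule; see Polak \cite{polak}. The contribution here is its
use for \texttt{hybrid+}. The two other ingredients are condensed from earlier
work and are proved in full: the telescoping of the reference values comes from
\cite{zh,chengli,moh}, and the bound on the directions from \cite{moh} (see also
\cite{zhou}).

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4
concludes. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product,
and $\|\cdot\|$ for the associated vector and operator norms.

\section{Algorithm}

The method is that of \cite{moh}, unchanged. Put $s_k=x_{k+1}-x_k$ and
$y_k=F(x_{k+1})-F(x_k)$. The directions are
\begin{equation}\label{eq:dir}
  d_0=-F(x_0),\qquad d_k=-B_kF(x_k)+\bar\beta_kd_{k-1}\quad(k\ge1),
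\end{equation}
where
\[
  \bar\beta_k=\frac{\max\{0,\ \langle F(x_k),y_{k-1}\rangle\}}
  {\max\{\langle d_{k-1},y_{k-1}\rangle,\ \|F(x_{k-1})\|^2\}},
  \qquad
  B_k=\operatorname{diag}\Bigl(\frac1{b_k^1},\dots,\frac1{b_k^n}\Bigr).
\]
Here $b_k^i$ is the point of $[\ell,u]$ nearest to $y_{k-1}^i/s_{k-1}^i$ if
$s_{k-1}^i\ne0$, and $b_k^i=1$ otherwise. We set $B_0=I$. The two acceptance
tests of \cite{moh} are written below as one test with a signed step $t$.

\begin{algo}[\texttt{hybrid+}]\label{alg}
Choose $x_0\in\mathbb{R}^n$, $\rho,\sigma\in(0,1)$,
$0<\eta_{\min}\le\eta_{\max}<1$, $0<\ell\le1\le u$, $\mathrm{tol}\ge0$, and
numbers $\tau_k>0$ with $\sum_k\tau_k\le\tau<\infty$. Let $C_0=f(x_0)$ and
$Q_0=1$. For $k=0,1,\dots$ do the following.
\begin{description}
\item[Step 1.] Stop if $\|F(x_k)\|\le\mathrm{tol}$. Otherwise form $d_k$ by
\eqref{eq:dir}.
\item[Step 2.] Try $t=1,-1,\rho,-\rho,\rho^2,-\rho^2,\dots$ in this order until
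\begin{equation}\label{eq:test}
  f(x_k+td_k)\le C_k+\tau_k-\sigma t^2\|d_k\|^2 .
\end{equation}
With the accepted $t$, put $x_{k+1}=x_k+td_k$ and $\lambda_k=|t|$.
\item[Step 3.] Pick $\eta_k\in[\eta_{\min},\eta_{\max}]$ and put
\begin{equation}\label{eq:update}
  Q_{k+1}=\eta_kQ_k+1,\qquad
  C_{k+1}=\frac{\eta_kQ_k(C_k+\tau_k)+f(x_{k+1})}{Q_{k+1}} .
\end{equation}
\end{description}
\end{algo}

\begin{remark}
All that we shall use about $B_k$ and $\bar\beta_k$ is
\begin{equation}\label{eq:bounds}
  \|B_k\|\le\frac1\ell,\qquad
  0\le\bar\beta_k\le\frac{\|F(x_k)\|\,\|y_{k-1}\|}{\|F(x_{k-1})\|^2}.
\end{equation}
These bounds follow from $b_k^i\ge\ell$ and the Cauchy--Schwarz inequality.
\end{remark}

\section{Convergence Analysis}

As in \eqref{eq:old}, we consider a run that never stops at Step 1. We keep only
the following part of Assumptions 3.1 and 3.2 of \cite{moh}.

\begin{assumption}\label{ass}
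$F$ is continuously differentiable, and
$\Theta_0=\{x\in\mathbb{R}^n: f(x)\le f(x_0)+\tau\}$ is bounded (hence compact).
\end{assumption}

\begin{lemma}\label{lem}
If $F$ is continuous, then Step 2 always terminates,
$f(x_k)\le C_k\le f(x_0)+\tau$ for all $k$, and $\|s_k\|=\lambda_k\|d_k\|\to0$.
\end{lemma}

\begin{proof}
Suppose that $f(x_k)\le C_k$, as is the case for $k=0$. Since $\tau_k>0$, the
test \eqref{eq:test} holds for all small $|t|$. So $x_{k+1}$ exists, and
\[
  \delta_k:=C_k+\tau_k-f(x_{k+1})\ge\sigma\|s_k\|^2 .
\]
By \eqref{eq:update} we have $C_{k+1}=C_k+\tau_k-\delta_k/Q_{k+1}$ and,
inductively, $1\le Q_{k+1}\le1/(1-\eta_{\max})$. Hence
\[
  f(x_{k+1})\le C_{k+1}\le C_k+\tau_k-(1-\eta_{\max})\delta_k .
\]
The first inequality continues the induction. Summing the second gives
\begin{equation}\label{eq:sum}
  C_k+(1-\eta_{\max})\sum_{j<k}\delta_j\le f(x_0)+\tau .
\end{equation}
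Both terms on the left are nonnegative, so $C_k\le f(x_0)+\tau$ and
$\sigma\|s_k\|^2\le\delta_k\to0$.
\end{proof}

The next theorem contains \eqref{eq:old}.

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, the iterates of Algorithm \ref{alg} satisfy
$\liminf_{k\to\infty}\|F(x_k)\|=0$ or
\begin{equation}\label{eq:main}
  \lim_{k\to\infty}\,\langle J(x_k)^TF(x_k),\,B_kF(x_k)\rangle=0 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\liminf\|F(x_k)\|>0$. By Lemma \ref{lem}, $s_k\to0$ and the
iterates lie in $\Theta_0$, where $F$ is bounded and uniformly continuous. Thus
$y_k\to0$, and \eqref{eq:bounds} gives $\bar\beta_k\to0$ and
$M:=\sup_k\|B_kF(x_k)\|<\infty$. For large $k$ we then have
$\|d_k\|\le M+\frac12\|d_{k-1}\|\le\max\{2M,\|d_{k-1}\|\}$. So $\{d_k\}$ is
bounded, and
\begin{equation}\label{eq:close}
  d_k+B_kF(x_k)=\bar\beta_kd_{k-1}\to0 .
\end{equation}
Since $\nabla f=J^TF$ is continuous, it therefore suffices to show that
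$\langle\nabla f(x),d\rangle=0$ at every cluster point $(x,d)$ of the bounded
sequence $\{(x_k,d_k)\}$.

We may assume $d\ne0$. Along a subsequence converging to $(x,d)$ we then have
$\lambda_k=\|s_k\|/\|d_k\|\to0$. Fix $t=\pm\rho^j$, where $j\ge0$ is an integer.
For all large $k$ in the subsequence, $\lambda_k<|t|$, so Step 2 tried $t$ and
rejected it. As $C_k+\tau_k\ge f(x_k)$, this gives
\[
  f(x_k+td_k)-f(x_k)>-\sigma t^2\|d_k\|^2 .
\]
Passing to the limit along the subsequence, with $t$ fixed, we obtain
\begin{equation}\label{eq:limit}
  f(x+td)-f(x)\ge-\sigma t^2\|d\|^2 .
\end{equation}
Now divide by $|t|=\rho^j$ and let $j\to\infty$. We get
$\pm\langle\nabla f(x),d\rangle\ge0$ for both signs, as required.
\end{proof}

The proof of \eqref{eq:old} is now complete. We add three complements, none of
which is needed for it.

\begin{corollary}
Under Assumption \ref{ass}, the sequence $\{\|F(x_k)\|\}$ converges, and
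\eqref{eq:main} holds whether or not its limit is zero.
\end{corollary}

\begin{proof}
By \eqref{eq:sum}, the numbers $|C_{k+1}-C_k|\le\tau_k+\delta_k$ are summable.
So $C_k$ converges, and so does $f(x_{k+1})=C_k+\tau_k-\delta_k$. If the limit
is positive, Theorem \ref{thm} gives \eqref{eq:main}. If it is zero,
\eqref{eq:main} holds because $J(x_k)$ and $B_k$ are bounded.
\end{proof}

\begin{remark}
No derivative was used to obtain \eqref{eq:close} or \eqref{eq:limit}. Suppose
that $F$ is merely continuous, $\Theta_0$ is bounded and $\liminf\|F(x_k)\|>0$.
Then at every cluster point $(x,d)$ the one-sided directional derivatives
$f'(x;d)$ and $f'(x;-d)$ are nonnegative whenever they exist. This applies to
nonsmooth systems such as test problems 9 and 10 of \cite{moh}.
\end{remark}

\begin{remark}
The statement of \cite[Theorem 3.5]{moh} names only the smoothness assumption.
The standing assumption that $\Theta_0$ is bounded enters its proof through a
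bound on $J$ and a Lipschitz constant $L$ for $F$ and $\nabla f$, which are used
on and near $\Theta_0$. If one postulates these bounds within some distance
$r>0$ of a possibly unbounded $\Theta_0$, a fixed trial step still gives the
theorem.

Indeed, $F$ is bounded on $\Theta_0$ by definition, so the proof up to
\eqref{eq:close} is unchanged. Let $N=\sup_k\|d_k\|$ and
$G=\sup_k\|\nabla f(x_k)\|$, and fix $t=\rho^j<r/N$. If $\lambda_k\ge t$, then
$\|d_k\|\le\|s_k\|/t$. Otherwise both $t$ and $-t$ were rejected, and
\[
  -\sigma t^2N^2<f(x_k\pm td_k)-f(x_k)
  \le\pm t\langle\nabla f(x_k),d_k\rangle+\tfrac12Lt^2N^2 .
\]
In either case
$|\langle\nabla f(x_k),d_k\rangle|\le G\|s_k\|/t+(\sigma+L/2)N^2t$. Letting
$k\to\infty$ and then $j\to\infty$, and using \eqref{eq:close}, we obtain
\eqref{eq:main}.
\end{remark}

\section{Conclusion}

The convergence theorem for \texttt{hybrid+} follows from one telescoping
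inequality, a bound on the directions, and a passage to the limit at a fixed
trial step. The last of these exploits the fact that every iteration backtracks
through the same list of steps, and it replaces the mean value and Lipschitz
estimates of the original proof. Neither Lipschitz continuity of $J$ nor
solvability of \eqref{eq:system} is required. As in \cite{moh}, the
orthogonality relation \eqref{eq:main} does not by itself imply that the
residuals tend to zero.

\end{document}
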